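# When is an operator inverse strongly ψ-monotone for some ψ?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we ask which operators $f$ on a real Hilbert space $H$ are inverse strongly $\psi$-monotone for some strongly monotone $\psi:H\to H$. If $\psi$ is Lipschitz, the angle between $f(x)-f(y)$ and $x-y$ must stay away from $\pi$. For continuous affine $f$, this condition is necessary and sufficient. For nonlinear $f$ and $\dim H\ge2$, we show that no angle bound larger than $\pi/2$ is sufficient, even for smooth bi-Lipschitz diffeomorphisms. A Lipschitz operator that is $\mu$-hypomonotone and $\nu$-cohypomonotone does admit a $\psi$ if $\mu\nu<1$. We prove that the constant $1$ is best possible when $\dim H\ge4$, however close the angle bound is to $\pi/2$.

## 1. Introduction

Iterative methods for split problems depend on monotonicity assumptions. We first recall one way in which these have been relaxed. Let $C$ be a closed convex subset of a real Hilbert space $H$. The classical variational inequality asks for $x^\dagger\in C$ with
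$$\langle g(x^\dagger),x-x^\dagger\rangle\ge0,\quad\forall x\in C. \tag{1}$$
Its generalization, which goes back to Noor [8], involves a second operator $\psi$:
$$\langle f(x^\dagger),\psi(x)-\psi(x^\dagger)\rangle\ge0,\quad\forall x\in C. \tag{2}$$
Zhu and Zhu [12] gave a strongly convergent algorithm for the split problem of finding a solution $x^\dagger$ of (2) such that $\psi(x^\dagger)$ solves (1). They take $\psi$ to be a weakly continuous, strongly monotone map of $C$ onto itself, and assume that, for some $\varpi>0$,
$$\langle f(x)-f(y),\psi(x)-\psi(y)\rangle\ge\varpi\|f(x)-f(y)\|^2,\quad\forall x,y\in C. \tag{3}$$

Condition (3) allows $f$ to be nonmonotone, and it is natural to ask how far this goes. When $C=H$, problem (2) is the equation $f(x^\dagger)=0$, in which $\psi$ no longer appears. So, *given $f$, is there a strongly monotone $\psi:H\to H$ satisfying (3)?* We call such a $\psi$ a **companion** of $f$. For bijective $\psi$, (3) says that $f=F\circ\psi$ with $F$ inverse strongly monotone.

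There is an obvious test. Define the **defect** $\gamma(f)$ as the least $\gamma\in[0,1]$ such that
$$\langle f(x)-f(y),x-y\rangle\ge-\gamma\|f(x)-f(y)\|\,\|x-y\|,\quad\forall x,y\in H. \tag{4}$$
Thus $\gamma(f)=0$ means that $f$ is monotone. An operator with a Lipschitz companion is Lipschitz and has $\gamma(f)<1$. The issue is the converse.

For matrices, products of two accretive factors were described by Ballantine and Johnson [1]. Related converse statements follow from the Kalman–Yakubovich–Popov lemma, see [10]. For nonlinear operators, scaled relative graphs [11] bound the angles of a composition in terms of those of its factors. Algorithms for compositions with given monotone factors appear in [9]. Monotone pairs are studied in [7], where a second operator is constructed locally by linearization but need not itself be monotone. We know of no earlier treatment of the global nonlinear converse.

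In the present paper, we prove the following.

- For continuous affine operators on any Hilbert space, the test is exact (Theorem 3.2). The matrix case should be regarded as known.
- If $\dim H\ge2$, there are smooth bi-Lipschitz diffeomorphisms with arbitrarily small defect and no companion, not even a discontinuous one (Theorem 3.3).
- The choice $\psi=I+bf$ works for Lipschitz $f$ when $\mu\nu<1$. If $\dim H\ge4$, no other choice of $\psi$ can raise this threshold, even for arbitrarily small defect (Theorem 3.4).
- If $\dim H\ge2$ and $0<\gamma<1$, a Baire-typical nonexpansive operator with defect at most $\gamma$ has no companion (Theorem 3.5).

Our existence results concern $C=H$. The counterexample of Theorem 3.3 applies to every convex $C$ of dimension at least two.

## 2. Preliminaries

For a pair of points $x,y$, write $\Delta x=x-y$ and $\Delta f=f(x)-f(y)$. An operator $f$ is called

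- strictly monotone if $\langle\Delta f,\Delta x\rangle>0$ whenever $x\ne y$;
- $\tau$-strongly monotone ($\tau>0$) if $\langle\Delta f,\Delta x\rangle\ge\tau\|\Delta x\|^2$;
- $\psi$-monotone if $\langle\Delta f,\Delta\psi\rangle\ge0$;
- $\mu$-hypomonotone if $\langle\Delta f,\Delta x\rangle\ge-\mu\|\Delta x\|^2$;
- $\nu$-cohypomonotone [3] if $\langle\Delta f,\Delta x\rangle\ge-\nu\|\Delta f\|^2$.

Let $\mu(f),\nu(f)\in[0,\infty]$ be the least constants in the last two conditions. For a bi-Lipschitz $f$, the distortion is $\kappa(f)=\operatorname{Lip}(f)\operatorname{Lip}(f^{-1})$, and (4) gives
$$\mu(f)\nu(f)\le\gamma(f)^2\kappa(f). \tag{5}$$
Minimizing over $\lambda$ shows that (4) is equivalent to
$$\|\Delta x+\lambda\Delta f\|\ge\sqrt{1-\gamma^2}\,\|\Delta x\|,\quad\forall\lambda\ge0,\ \forall x,y\in H. \tag{6}$$

We say that $f$ is **obstructed** on a finite set $D$ if there is no strictly monotone $\psi:D\to H$ for which $f|_D$ is $\psi$-monotone. An obstructed operator has no companion. Translations and positive dilations, of the argument or of the values, preserve both obstruction and the defect.

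Passing from $f$ on $H_0$ to $f\oplus I$ on $H_0\oplus H_1$ also preserves obstruction, because we may project the values of $\psi$ onto $H_0$. It does not increase $\gamma$, $\mu$ or $\nu$, and it replaces each Lipschitz constant by its maximum with $1$. Hence it suffices to construct our examples in the lowest dimension claimed.

**Lemma 2.1** ([2]). *A monotone operator $\psi:H\to H$ is bounded near each point. If it is continuous and strongly monotone, it is onto.*

**Lemma 2.2** (Hadamard [5]). *If $X:\mathbb R^d\to\mathbb R^d$ is smooth and $\|DX(w)h\|\ge c\|h\|$ for all $w,h$, where $c>0$, then $X$ is a diffeomorphism of $\mathbb R^d$ and $\operatorname{Lip}(X^{-1})\le1/c$.*

**Lemma 2.3.** *Let $\mathcal L$ be a family of continuous affine functions on a compact convex set $\mathcal B$. If every finite nonnegative combination of them is nonnegative somewhere on $\mathcal B$, then all of them are nonnegative at a common point.*

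*Proof.* The image of $\mathcal B$ under $(\ell_1,\dots,\ell_m)$, $\ell_i\in\mathcal L$, meets $\mathbb R^m_+$. Otherwise, separation would give a nonnegative combination that is negative everywhere. Now use the finite intersection property. □

## 3. Main results

In what follows, operators are defined on all of $H$ unless another domain is specified.

**Proposition 3.1.**

(i) *If $f$ has a $\tau$-strongly monotone, $L$-Lipschitz companion, then $f$ is Lipschitz and $\gamma(f)\le\sqrt{1-\tau^2/L^2}$.*

(ii) *If $f$ is Lipschitz, $\nu(f)<\infty$ and $\mu(f)\nu(f)<1$, then $f$ has a surjective Lipschitz companion of the form $I+bf$.*

*Proof.* (i) By (3), $f$ is $L/\varpi$-Lipschitz. For $\lambda\ge0$, we have
$$\tau\|\Delta x\|^2\le\langle\Delta\psi,\Delta x+\lambda\Delta f\rangle\le\|\Delta\psi\|\,\|\Delta x+\lambda\Delta f\|, \tag{7}$$
and the claim follows from (6).

(ii) Choose $b>\nu(f)$ with $b\mu(f)<1$. Then $\psi=I+bf$ is $(1-b\mu(f))$-strongly monotone and satisfies (3) with $\varpi=b-\nu(f)$. It is onto by Lemma 2.1. □

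We first treat affine operators. The rank-one decomposition in the proof follows the idea of Rantzer [10].

**Theorem 3.2.** *Let $f(x)=Ax+a$, where $A$ is a bounded linear operator. The following are equivalent:*

(i) *$f$ has a companion;*

(ii) *$\gamma(f)<1$;*

(iii) *$I+\lambda A$ is invertible for all $\lambda\ge0$, with uniformly bounded inverses;*

(iv) *$f$ has a bounded linear companion, which is therefore weakly continuous and onto.*

*Moreover, the minimum of $\operatorname{Lip}(\psi-I)$ over all $\psi$ for which $f$ is $\psi$-monotone equals $\gamma(f)$, and it is attained by a linear $\psi$.*

*Proof.* Clearly (iv) implies (i). Suppose (i) holds. By Lemma 2.1, $\psi-\psi(0)$ is bounded on some sphere about $0$. Then (7) and homogeneity give $\|x+\lambda Ax\|\ge c\|x\|$, with $c>0$ independent of $x$ and $\lambda\ge0$. This is (ii), by (6). The equivalence of (ii) and (iii) follows from (6) and the method of continuity, starting at $\lambda=0$.

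Put $\gamma=\gamma(f)$. We claim that there is a linear $W$ with $\|W\|\le1$ and
$$\langle Ax,x+\gamma Wx\rangle\ge0,\quad\forall x\in H. \tag{8}$$
The operator unit ball is compact in the weak operator topology, and the left side of (8) is affine and continuous in $W$. Nonnegative weights can be absorbed into $x$. So, by Lemma 2.3, it suffices to find for given $x_1,\dots,x_m$ a contraction $W$ such that
$$\sum_i\langle Ax_i,x_i+\gamma Wx_i\rangle\ge0. \tag{9}$$

Let $V=\operatorname{span}\{x_i\}$. The operator $Q=\sum_i x_i\otimes x_i$ is positive definite on $V$. Take the polar decomposition $AQ=WR$, where $R\ge0$ acts on $V$ and the contraction $W:V\to H$ is isometric on the range of $R$. Extend $W$ by zero on $V^\perp$. Diagonalizing $Q^{-1/2}RQ^{-1/2}$, we obtain a basis $\{y_j\}$ of $V$ and numbers $\lambda_j\ge0$ with
$$Q=\sum_jy_j\otimes y_j,\qquad R=\sum_j\lambda_j\,y_j\otimes y_j.$$
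Then $AQ=WR$ gives $Ay_j=\lambda_jWy_j$. If $\lambda_j>0$, then $y_j$ is in the range of $R$, so $\|Wy_j\|=\|y_j\|$. In all cases, $\langle Ay_j,Wy_j\rangle=\|Ay_j\|\|y_j\|$. The sum in (9) depends on the $x_i$ only through $Q$. Hence it equals
$$\sum_j\big(\langle Ay_j,y_j\rangle+\gamma\|Ay_j\|\|y_j\|\big)\ge0.$$
This proves (8).

If $\gamma<1$, choose $\varpi>0$ with $\gamma+\varpi\|A\|<1$. Then $I+\gamma W+\varpi A$ is strongly monotone and satisfies (3). Thus (ii) implies (iv).

Finally, if $f$ is $\psi$-monotone and $\operatorname{Lip}(\psi-I)\le c$, then $\langle\Delta f,\Delta x\rangle\ge-c\|\Delta f\|\|\Delta x\|$, so $c\ge\gamma$. By (8), $I+\gamma W$ attains this bound. □

For nonlinear operators, the test fails already in the plane. The obstructions below can be read as equilibrium stresses that rule out an expansive motion, a duality familiar from [4].

**Theorem 3.3.** *Let $\dim H\ge2$ and $0<\gamma<1$. There is a smooth bi-Lipschitz diffeomorphism $f$ of $H$ that is obstructed on a finite planar set and satisfies*
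$$\gamma(f)\le\gamma,\qquad\kappa(f)\le M\gamma^{-4},$$
*where $M$ is an absolute constant.*

*Proof.* We work in $\mathbb R^2$. Set $n=\lceil5/\gamma\rceil$, $\sigma=1/(2n)$ and $\delta=\sigma/(3n+1)$. For $0\le j\le2n$, put
$$s_j=j-n,\qquad t_j=(-1)^j(n+1+j),\qquad c_j=\begin{cases}0,&j\text{ even},\\ \sigma,&j\text{ odd}.\end{cases}$$
The $4n+2$ integers $s_j,t_j$ are distinct. Choose a smooth function $\varphi$ with
$$\varphi(s_j)=c_j-\delta t_j,\qquad\varphi(t_j)=-\delta s_j,\qquad|\varphi'|\le5\sigma.$$
Disjoint bumps of half-width $1/2$ will do, since the prescribed values have modulus at most $2\sigma$. Define
$$X(p,q)=(\delta p+\varphi(q),\,q),\qquad Y(p,q)=(p,\,\delta q+\varphi(p)),\qquad f=Y\circ X^{-1}.$$
Both $X$ and $Y$ are diffeomorphisms with Lipschitz constants $O(1)$, and their inverses have Lipschitz constants $O(1/\delta)$. So $f$ and $f^{-1}$ are $O(\gamma^{-2})$-Lipschitz. Also,
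$$\langle\Delta X,\Delta Y\rangle\ge-10\sigma|\Delta p||\Delta q|\ge-\gamma\|\Delta X\|\|\Delta Y\|,$$
whence $\gamma(f)\le\gamma$.

Let $a_j=X(t_j,s_j)$ and $b_j=X(s_j,t_j)$. Then
$$a_j=(c_j,s_j),\quad f(a_j)=(t_j,0),\qquad b_j=(0,t_j),\quad f(b_j)=(s_j,c_j).$$
Suppose that, on these points, $\psi=(u,v)$ is strictly monotone and $f$ is $\psi$-monotone. Write
$$U=u(b_{2n})-u(b_0),\qquad V=v(a_{2n})-v(a_0).$$

Since $f(b_0)=(-n,0)$ and $f(b_{2n})=(n,0)$, the $\psi$-monotonicity of $f$ gives $u(a_j)\ge u(b_{2n})$ for even $j$ and $u(a_j)\le u(b_0)$ for odd $j$. As $a_{j+1}-a_j=((-1)^j\sigma,1)$, strict monotonicity yields
$$v(a_{j+1})-v(a_j)>(-1)^j\sigma\big(u(a_j)-u(a_{j+1})\big)\ge\sigma U.$$
Summing over $0\le j<2n$, we get $V>U$.

Since $a_0=(0,-n)$ and $a_{2n}=(0,n)$, the monotonicity of $\psi$ gives $v(b_j)\ge v(a_{2n})$ for even $j$ and $v(b_j)\le v(a_0)$ for odd $j$. As $f(b_{j+1})-f(b_j)=(1,(-1)^j\sigma)$, the $\psi$-monotonicity of $f$ yields
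$$u(b_{j+1})-u(b_j)\ge(-1)^j\sigma\big(v(b_j)-v(b_{j+1})\big)\ge\sigma V.$$
Summing, we get $U\ge V$, a contradiction. □

Next, we show that Proposition 3.1(ii) is sharp.

**Theorem 3.4.** *Let $\dim H\ge4$ and $\eta>0$. There is a constant $M_\eta$, depending only on $\eta$, with the following property. For every $0<\gamma<1$, some smooth bi-Lipschitz diffeomorphism $f$ of $H$ is obstructed on four points and satisfies*
$$\gamma(f)\le\gamma,\qquad\mu(f)\nu(f)\le1+\eta,\qquad\kappa(f)\le M_\eta\gamma^{-2}.$$

*Proof.* We work in $\mathbb R^4$ and write $w=(w',w'')$, where $w'=(p,r)$ and $w''=(q,s)$. Other vectors and maps are split in the same way.

**Step 1. Construction.** Fix $\beta\in(0,1]$, put $\omega(t)=\beta(1-t^2)^2$, and let
$$N_0(p,r,q,s)=\big(p\,\omega(q)-q(r+s),\ \ pq+r,\ \ -q\,\omega(p)-p(r+s),\ \ pq-s\big).$$
For $h=(h_p,h_r,h_q,h_s)$, direct computation gives
$$\langle DN_0\,h,h\rangle=\omega(q)h_p^2+h_r^2-\omega(p)h_q^2-h_s^2+e\,h_ph_q, \tag{10}$$
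where $e=p\,\dot\omega(q)-q\,\dot\omega(p)-2(r+s)$ and $\dot\omega$ is the derivative of $\omega$. Set
$$\rho(w)=\Big(\frac{p^2+q^2}{2}+\frac{r^2+s^2}{\beta^2}\Big)^{1/2},\qquad E=\{\rho\le2\}.$$
On $E$, we have $|e|\le c_0\beta$ with an absolute constant $c_0$.

Let $\Phi=\theta\circ\rho$. Here $\theta$ is smooth and vanishes on $[0,1]$, and its second derivative lies in $[0,1]$ and equals $1$ on $[3/2,\infty)$. Then $\Phi$ is convex, and its Hessian is bounded everywhere and uniformly positive definite outside $E$. Take a smooth compactly supported $\chi$ equal to $1$ near $E$, and define
$$N=\chi N_0+K(\nabla_{w'}\Phi,-\nabla_{w''}\Phi).$$
Let $G_1=D_{w'}N'$ and $G_2=-D_{w''}N''$, with symmetric parts $S_1,S_2$. Fix $K$ so large that $S_1,S_2\ge I$ outside $E$, and let $\Lambda=\sup\|DN\|<\infty$.

On $E$, with $J$ denoting the quarter-turn of $\mathbb R^2$,
$$\begin{aligned}G_1&=S_1+qJ,&S_1&\ge\operatorname{diag}(\omega(q),1),\\ G_2&=S_2-pJ,&S_2&\ge\operatorname{diag}(\omega(p),1).\end{aligned} \tag{11}$$
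There $\det G_1=\det S_1+q^2\ge\omega(q)+q^2\ge\beta/4$, and similarly for $G_2$. Thus $G_1^{-1}$ and $G_2^{-1}$ are bounded on $\mathbb R^4$.

The mixed derivatives of $\Phi$ cancel in $\langle DN\,h,h\rangle$. So (10) gives
$$\langle DN\,h,h\rangle=\langle S_1h',h'\rangle-\langle S_2h'',h''\rangle+m,\qquad|m|\le\lambda\|h'\|\|h''\|, \tag{12}$$
where $\lambda=c_0\beta$ on $E$ and $\lambda=2\Lambda$ elsewhere.

For $\varepsilon>0$, put
$$X(w)=(0,w'')+\varepsilon N(w),\qquad Y(w)=(w',0)-\varepsilon N(w).$$
Note that $X+Y=I$. Below, $\varepsilon$ is sufficiently small in terms of $\beta$, and $M$ denotes constants depending only on $\beta$.

**Step 2. Distortion and defect.** The two blocks of $DX\,h$ give
$$\|h''\|\le\|DX\,h\|+\Lambda\varepsilon\|h\|,\qquad\varepsilon\|h'\|\le M\big(\|DX\,h\|+\varepsilon\|h''\|\big).$$
Hence $\varepsilon\|h\|\le M\|DX\,h\|$, and the same holds for $Y$. By Lemma 2.2, $X$ and $Y$ are diffeomorphisms with $M/\varepsilon$-Lipschitz inverses. Set $f=Y\circ X^{-1}$. Both $f$ and $f^{-1}$ are $M/\varepsilon$-Lipschitz.

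Now let $h=\Delta w$ be a finite increment. Since $\|h''\|\le\|\Delta X\|+\Lambda\varepsilon\|h\|$, and similarly for $h'$, we obtain
$$\|h''\|+\varepsilon\|h\|\le M\|\Delta X\|,\qquad\|h'\|+\varepsilon\|h\|\le M\|\Delta Y\|.$$
Multiplying these gives
$$\|h'\|\|h''\|+\varepsilon\|h\|^2\le M\|\Delta X\|\|\Delta Y\|. \tag{13}$$
As $S_1,S_2\ge0$, the map $N'$ is monotone in $w'$ and $-N''$ is monotone in $w''$. Therefore
$$\begin{aligned}\langle\Delta X,\Delta Y\rangle&=\varepsilon\langle\Delta N',h'\rangle-\varepsilon\langle\Delta N'',h''\rangle-\varepsilon^2\|\Delta N\|^2\\&\ge-2\Lambda\varepsilon\|h'\|\|h''\|-\Lambda^2\varepsilon^2\|h\|^2.\end{aligned}$$
By (13), $\gamma(f)\le M\varepsilon$.

**Step 3. The constants $\mu$ and $\nu$.** We claim that
$$\langle DX\,h,h\rangle\ge-16c_0^2\beta^2\|DX\,h\|^2. \tag{14}$$
By (12), $\varepsilon\Lambda\le1/2$ and Young's inequality,
$$\langle DX\,h,h\rangle\ge\tfrac14\|h''\|^2+\varepsilon\langle S_1h',h'\rangle-\varepsilon^2\lambda^2\|h'\|^2. \tag{15}$$
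We may assume that the left side is negative. Then $w\in E$ and $|q|>1/2$, because otherwise $S_1\ge(\beta/2)I$ and the right side is nonnegative. So $\lambda=c_0\beta$, and (15) gives
$$\|h''\|\le2c_0\varepsilon\|h'\|,\qquad\|S_1h'\|^2\le\Lambda\langle S_1h',h'\rangle\le\Lambda c_0^2\varepsilon\|h'\|^2.$$
By (11), the first block of $DX\,h$ has norm at least
$$\varepsilon\big(|q|\|h'\|-\|S_1h'\|-\Lambda\|h''\|\big)\ge\varepsilon\|h'\|/4.$$
Substituting this into the last term of (15) proves (14).

Since $f=X^{-1}-I$, inequality (14) says that $\langle Df\,k,k\rangle\ge-(1+16c_0^2\beta^2)\|k\|^2$ for all $k$. Integration along segments gives $\mu(f)\le1+16c_0^2\beta^2$. Exchanging the blocks and using $f^{-1}=Y^{-1}-I$, we get the same bound for $\nu(f)=\mu(f^{-1})$.

Choose $\beta$ with $(1+16c_0^2\beta^2)^2\le1+\eta$. Then take $\varepsilon=c\gamma$, with $c>0$ small in terms of $\beta$. All three estimates of the theorem follow.

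**Step 4. The obstruction.** Let $v=(0,1,0,1)$. At points with $p,q\in\{-1,1\}$ and $r=s=0$, we have $\rho=1$, so
$$X=(0,0,q,0)+\varepsilon pq\,v,\qquad Y=(p,0,0,0)-\varepsilon pq\,v.$$
Let $x_1,\dots,x_4$ be the values of $X$ at $(p,q)=(-1,1),(1,1),(1,-1),(-1,-1)$. Then
$$x_2-x_1=f(x_3)-f(x_2)=x_4-x_3=f(x_1)-f(x_4)=2\varepsilon v.$$
If $\psi$ were strictly monotone and $f$ were $\psi$-monotone on these points, we would have
$$\langle\psi(x_1),v\rangle<\langle\psi(x_2),v\rangle\le\langle\psi(x_3),v\rangle<\langle\psi(x_4),v\rangle\le\langle\psi(x_1),v\rangle,$$
which is impossible. □

We now show that the absence of a companion is typical. The proof uses slow variation on a logarithmic scale, as in John's spiral maps [6].

**Theorem 3.5.** *Let $\dim H\ge2$ and $0<\gamma<1$. Let $\mathcal S$ be the set of nonexpansive $f:H\to H$ with $\gamma(f)\le\gamma$, with the completely metrizable topology of uniform convergence on bounded sets. The operators that have a companion form a meagre subset of $\mathcal S$.*

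*Proof.* Write $B_r$ for the closed ball of radius $r$ about $0$. Let $\mathcal F_k$ consist of those $f\in\mathcal S$ that are $\psi$-monotone on $B_{1/k}$ for some $1$-strongly monotone $\psi:B_{1/k}\to B_k$. By Lemma 2.1 and scaling of $\psi$, every $f\in\mathcal S$ with a companion lies in some $\mathcal F_k$.

The maps $B_{1/k}\to B_k$ form a compact set under pointwise weak convergence. The defining inequalities pass to the limit when the operators $f$ converge in $\mathcal S$. Thus $\mathcal F_k$ is closed, and it remains to show that its interior is empty.

Take $f\in\mathcal S$. We may assume that $f(0)=0$. By Theorem 3.3 and normalization, there is an obstructed, nonexpansive, bi-Lipschitz operator $f_*$ with $f_*(0)=0$ and $\gamma(f_*)<\gamma$. For $0<\alpha<1$ and $\lambda>0$, let $g_t$, $0\le t\le2$, be the piecewise linear path through
$$g_0=(1-\alpha)f+\alpha I,\qquad g_1=I,\qquad g_2=\lambda f_*(\cdot/\lambda).$$
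Put $\Theta(z,h)=\langle z,h\rangle+\gamma\|z\|\|h\|$. For $0\le s\le1$,
$$\Theta((1-s)z+sh,h)\ge(1-s)\Theta(z,h)+s(1-\gamma)\|h\|^2.$$
Moreover, $\Theta(\Delta g_2,\Delta x)\ge(\gamma-\gamma(f_*))\|\Delta x\|^2/\operatorname{Lip}(f_*^{-1})$. Hence there is $c>0$, independent of $t$ and $\lambda$, such that
$$\Theta(\Delta g_t,\Delta x)\ge c\|\Delta x\|^2. \tag{16}$$

Take $0<\varepsilon\le c/4$ and $0<r<1/k$. Define
$$t(x)=\min\{2,\max\{0,\varepsilon\log(r/\|x\|)\}\},\qquad t(0)=2,\qquad g(x)=g_{t(x)}(x).$$
Each $g_t$ is nonexpansive and fixes $0$. So, for $0<\|y\|\le\|x\|$,
$$\|g(y)-g_{t(x)}(y)\|\le2\varepsilon\|y\|\log\frac{\|x\|}{\|y\|}\le2\varepsilon\|x-y\|,$$
and the left side vanishes for $y=0$. Thus $\Delta g$ is within $2\varepsilon\|\Delta x\|$ of $\Delta g_{t(x)}$. Since $\Theta(\cdot,h)$ is $2\|h\|$-Lipschitz, (16) shows that $g/(1+2\varepsilon)\in\mathcal S$.

On the ball of radius $re^{-2/\varepsilon}$, we have $g=g_2$. For small $\lambda$, this ball contains a set on which $g_2$ is obstructed. Hence $g/(1+2\varepsilon)\notin\mathcal F_k$. Finally, $\|g(x)-f(x)\|\le2r+2\alpha\|x\|$, so these operators approach $f$ as $\alpha,\varepsilon,r\to0$. □

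Let $\kappa_H(\gamma)$ be the infimum of $\kappa(f)$ over bi-Lipschitz operators on $H$ that have defect at most $\gamma$ and no companion. Combining (5), Proposition 3.1(ii) and Theorems 3.3 and 3.4, we obtain the following.

**Corollary 3.6.** *There is an absolute constant $M$ such that, for $0<\gamma<1$,*
$$\gamma^{-2}\le\kappa_H(\gamma)\le M\gamma^{-2}\quad\text{if }\dim H\ge4,$$
*and $\gamma^{-2}\le\kappa_H(\gamma)\le M\gamma^{-4}$ if $\dim H\in\{2,3\}$.*

We have not determined the order of $\kappa_H(\gamma)$ in dimensions two and three.

**Remark 3.7.** (i) If $\dim H\ge2$, no condition imposed separately on each pair $(x,f(x)),(y,f(y))$ characterizes the operators that have a companion. Indeed, at any two points the operator of Theorem 3.3 agrees with an affine map whose linear part is a positive multiple of a plane rotation through an angle less than $\pi$. That map has a companion by Theorem 3.2.

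(ii) After a similarity, the finite set in Theorem 3.3 fits inside any convex set $C$ of dimension at least two. So, on every such $C$, there are smooth operators of arbitrarily small defect that satisfy the hypothesis (3) of [12] for no strongly monotone $\psi:C\to H$.
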